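# Bounded Set Optimization Using Coradiant Sets and the Geometry of the Image Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set optimization problems with bounded range in a real Banach space $Y$, ordered by a closed solid coradiant set $D$ with $0\notin D$ and $D+D(0)=D$. Here $D(0)$ is the cone generated by $D$, and $D$ need not be convex. All such problems have solutions for the lower set relation iff $Y$ is reflexive, and for the upper set relation iff $Y$ is superreflexive. Reflexivity is also equivalent to positivity of the scalarization value $\rho^l_A(A)=\sup_{a\in A}d(a,A+D)$ for all such $D$ and all nonempty bounded $A$. For $Y=L_p([0,1];Z)$ with $1<p<\infty$, we find the exact exponential decay rate, as $r\to\infty$, of the infimum of this value over $d(0,D)\ge1$ and $A$ in the ball of radius $r$. It is $\pi$ times the norm of the Hilbert transform on $L_p(\mathbb T;Z)$. The longest improvement chains and the longest James sequences in that ball grow at the same rate, so at most exponential growth characterizes the UMD property of $Z$.

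*2020 Mathematics Subject Classification.* Primary 49J53; Secondary 46B10, 46B20, 90C29

*Keywords.* Set optimization, Coradiant set, Scalarization, Superreflexivity, UMD space

## 1. Introduction

In set optimization, which goes back to Kuroiwa [1], the values of a set-valued map are compared through a lower or an upper set relation. These relations are usually induced by a convex cone. When only improvements of a definite size should count, the cone is replaced by a coradiant set or an improvement set that avoids the origin, see [2–4].

Khoshkhabar-amiranloo and Khorram [5, 6] introduced the scalarization function $\rho^l_B(A)=\sup_{b\in B}d(b,A+D)$ for a cone $D$ and used it to characterize well-posedness. Yao and Li [7] extended this work to coradiant sets. Their three characterizations of well-posedness at a solution $\bar x$ [7, Theorems 5.6, 5.10 and 5.13] assume that $D+D(0)=D$ and
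$$\rho^l_{F(\bar x)}(F(\bar x))=0. \tag{H}$$
Condition (H) is automatic for a cone. In their example for these theorems, $D$ is not a cone and $F(\bar x)$ is a half-line. This suggests a question: *can (H) hold with $F(\bar x)$ bounded and $0\notin D$, and if not, by how much must it fail?*

The question is tied to the existence of solutions. Németh [8] related near-minimal points to regularity properties of the ordering cone, and Chicco et al. [3] studied existence for improvement sets in finite dimensions. Recently, Han [9] proved existence without compactness by bounding the length of improvement chains. His hypothesis is equivalent to the existence of a continuous linear functional with positive infimum on the ordering set [9, Theorems 2 and 5]. Such a functional exists for a closed convex set avoiding the origin, but need not exist for the sets of [7], even in $\ell_2$ (Example 2.5).

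Our tools come from Banach space theory. James [10, 11] characterized reflexivity and superreflexivity by the absence of certain triangular systems. Wenzel [12] studied the norm $S_n(Y)$ with which the $n$-th summation operator factors through $Y$, and recorded that $1\le S_n(Y)\le1+\log n$ in infinite dimensions. Testing triangular matrices against the Hilbert transform is a classical idea, see [13, 14]. In Hilbert space, the sharp constant $\pi$ is known in the closely related forms of Mathias [15] and of Srinivasan and Yehudayoff [16].

In this paper we answer the question for closed solid coradiant sets with $0\notin D$ and $D+D(0)=D$. Condition (H) can hold with a bounded value exactly when $Y$ is not reflexive. All bounded problems have $l$-minimal solutions exactly when $Y$ is reflexive, whereas the corresponding statement for $u$-minimal solutions is equivalent to superreflexivity. Our main quantitative result concerns $Y=L_p([0,1];Z)$, with $Z\neq\{0\}$ any real Banach space and $1<p<\infty$. If $h_p(Z)$ is the norm of the Hilbert transform on $L_p(\mathbb T;Z)$, then
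$$\lim_{r\to\infty}\frac1r\log\frac1{\sigma_Y(r)}=\pi h_p(Z),$$
where $\sigma_Y(r)$ is the infimum of $\rho^l_A(A)$ over $d(0,D)\ge1$ and nonempty $A$ in the ball of radius $r$. The proof also gives $S_n(Y)/\log n\to1/(\pi h_p(Z))$. To our knowledge, these formulas for general $Z$, and the resulting quantitative James criterion for UMD spaces, are new.

Section 2 fixes notation and connects improvement chains with James sequences. Section 3 characterizes the spaces in which solutions always exist. Section 4 contains the sharp estimates, and Section 5 applies the results to well-posedness and stability.

## 2. Preliminaries

Throughout, $Y\ne\{0\}$ is a real Banach space with closed unit ball $B_Y$, and $d(y,A)$ is the distance from $y$ to $A$.

**Definition 2.1.** A set $D\subseteq Y$ is *coradiant* if $tD\subseteq D$ for all $t\ge1$. Put $D(0):=\{0\}\cup\bigcup_{t>0}tD$ and $\delta(D):=d(0,D)$. As in [7], $\mathcal D$ is the family of proper, closed, solid, pointed coradiant sets with $D+D\subseteq D$. We set
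$$\mathcal D_0:=\{D\in\mathcal D:\ 0\notin D,\ D+D(0)=D\}.$$

If $0\notin D$ and $D+D\subseteq D$, then $D\cap(-D)=\emptyset$, so $D$ is automatically pointed. If $D+D(0)=D$, then adding one term at a time gives
$$\sum_i\lambda_id_i\in\big(\max_i\lambda_i\big)D\qquad(d_i\in D,\ \lambda_i\ge0\text{ not all zero}). \tag{1}$$
In that case $D(0)$ is a convex cone, and $D=D(0)$ if $0\in D$. So $\mathcal D_0$ consists of the sets in $\mathcal D$ that satisfy $D+D(0)=D$ and are not cones.

For nonempty $A,B\subseteq Y$, write $A\le^lB$ if $B\subseteq A+D$, and $A\le^uB$ if $A\subseteq B-D$. The relations $\ll^l$ and $\ll^u$ are obtained by replacing $D$ with $\operatorname{int}D$. Let $M$ be a nonempty subset of a normed space, let $F:M\rightrightarrows Y$ have nonempty values, and consider
$$(\mathbf{SOP})\qquad\min_{x\in M}F(x).$$
We call (SOP) *bounded* if $F(M)=\bigcup_{x\in M}F(x)$ is bounded. For $*\in\{l,u\}$, a point $\bar x\in M$ is

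- *$*$-minimal* if $F(x)\le^*F(\bar x)$ implies $F(\bar x)\le^*F(x)$;
- *weak $*$-minimal* if the same holds with $\ll^*$;
- *strict $*$-minimal* if $F(x)\le^*F(\bar x)$ holds for no $x\ne\bar x$.

Define
$$\rho^l_B(A):=\sup_{b\in B}d(b,A+D),\qquad\rho^u_B(A):=\sup_{a\in A}d(a,B-D),\qquad\gamma^*(\bar x):=\inf_{x\in M}\rho^*_{F(\bar x)}(F(x)).$$
If $\gamma^*(\bar x)>0$, then no $x\in M$ satisfies $F(x)\le^*F(\bar x)$, so $\bar x$ is a solution in all three senses. Since $\gamma^l(\bar x)\ge\rho^l_{F(\bar x)}(F(M))$, we also have
$$\sup_{x\in M}\gamma^l(x)\ge\rho^l_{F(M)}(F(M)). \tag{2}$$
Multiplying $D$ and all values by $t>0$ multiplies these quantities by $t$. We may therefore normalize $\delta(D)$.

**Definition 2.2.** A finite or infinite sequence $y_0,y_1,\dots$ in $Y$ is

(i) a *$D$-chain* if $y_i-y_{i-1}\in D$ for all $i\ge1$;

(ii) a *James sequence* if for each index $k\ge1$ there is $f_k\in B_{Y^*}$ with $f_k(y_j-y_i)\ge1$ whenever $i<k\le j$.

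The sequence $y_0,\dots,y_N$ has *length* $N$. For $r>0$, let $N_Y(r)$ be the supremum of the lengths of $D$-chains in $rB_Y$, over all $D\in\mathcal D_0$ with $\delta(D)\ge1$. Let $J_Y(r)$ be the supremum of the lengths of James sequences in $rB_Y$, and let
$$\sigma_Y(r):=\inf\{\rho^l_A(A):\ D\in\mathcal D_0,\ \delta(D)\ge1,\ \emptyset\ne A\subseteq rB_Y\}.$$

**Lemma 2.3.** *Let $D\in\mathcal D_0$ and $\delta(D)\ge1$.*

(i) *Every $D$-chain is a James sequence. In particular, $N_Y\le J_Y$.*

(ii) *If $d(a_i-a_{i-1},D)<\eta_i$ for all $i\geq 1$, there is a $D$-chain $(y_i)$ with $\|y_i-a_i\|\le\eta_1+\dots+\eta_i$.*

*Proof.* (i) The convex set $y_k-y_{k-1}+D(0)$ lies in $D$, so it misses the open unit ball. By separation, some $f_k\in B_{Y^*}$ is at least $1$ on it. This set contains $y_j-y_i$ whenever $i<k\le j$.

(ii) Choose $d_i\in D$ with $\|a_i-a_{i-1}-d_i\|<\eta_i$, and put $y_i:=a_0+d_1+\dots+d_i$. □

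**Lemma 2.4.** *Let $\emptyset\ne\Phi\subseteq cB_{Y^*}$, and let $e\in Y$ satisfy $f(e)=1$ for all $f\in\Phi$. Then*
$$D_\Phi:=\Big\{y\in Y:\ \inf_{f\in\Phi}f(y)\ge0,\ \sup_{f\in\Phi}f(y)\ge1\Big\}$$
*belongs to $\mathcal D_0$. Moreover, $\delta(D_\Phi)\ge1/c$ and $D_\Phi+te\subseteq\operatorname{int}D_\Phi$ for all $t>0$.*

*Proof.* The infimum and the supremum are $c$-Lipschitz, positively homogeneous functions of $y$, and both increase by $t$ when $te$ is added. As $e\in D_\Phi$, the set is closed, solid and coradiant, and the last two assertions hold. Each $f\in\Phi$ is nonnegative on $D_\Phi(0)$, so $D_\Phi+D_\Phi(0)=D_\Phi$. □

**Example 2.5.** In $\ell_2$ with unit vectors $e_0,e_1,\dots$, take $e=e_0$ and $\Phi=\{e_0+e_k:k\ge1\}$. Then $D_\Phi$ contains the weakly null sequence $(e_k)$, so no continuous linear functional has positive infimum on $D_\Phi$.

A Banach space is *superreflexive* if its ultrapowers are reflexive. Failure of reflexivity, or of superreflexivity, passes to closed subspaces of finite codimension.

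**Theorem 2.6** (James [10, 11], see also [17]). *If $Y$ is not reflexive, there are $y_i\in2B_Y$ and $f_k\in B_{Y^*}$, $i,k\ge1$, such that*
$$f_k(y_i)=1\ \text{ for }k\le i,\qquad f_k(y_i)=0\ \text{ for }k>i. \tag{3}$$
*If $Y$ is not superreflexive, such a system indexed by $1\le i,k\le m$ exists for every $m$.*

## 3. Optimal solutions of bounded set optimization using coradiant sets

The next lemma is the easy direction of James's criteria. We include its proof.

**Lemma 3.1.** (i) *A reflexive space contains no bounded infinite James sequence.*

(ii) *If $Y$ is superreflexive, then $J_Y(r)<\infty$ for all $r$.*

*Proof.* (i) Let $y$ be a weak cluster point of such a sequence. Then $f_k(y-y_i)\ge1$ for $i<k$. By Mazur's theorem, there are $k$ and a convex combination $z$ of $y_0,\dots,y_{k-1}$ with $\|y-z\|<1$. This contradicts $f_k(y-z)\ge1$.

(ii) Otherwise, take James sequences $(y^m_i)_{i\le m}$ in $rB_Y$ with functionals $f^m_k$, and pad both with zeros. In an ultrapower along a free ultrafilter $\mathcal U$, the vectors $(y_i^m)_m$ form a bounded infinite James sequence, with functionals $(z^m)_m\mapsto\lim_{\mathcal U}f^m_k(z^m)$. This contradicts (i). □

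**Proposition 3.2.** *Suppose that $N:=N_Y(r+1)$ is finite. Then $\sigma_Y(r)\ge1/(N+1)$. If $D\in\mathcal D_0$, $\delta(D)\ge1$ and $F(M)\subseteq rB_Y$, then $\sup_M\gamma^l$ and $\sup_M\gamma^u$ are at least $1/(N+1)$.*

*Proof.* Put $\eta:=1/(N+1)$, and let $D\in\mathcal D_0$ with $\delta(D)\ge1$. By Lemma 2.3(ii), there are no $a_0,\dots,a_{N+1}\in rB_Y$ with $d(a_i-a_{i-1},D)<\eta$ for all $i$.

If $A\subseteq rB_Y$ and $\rho^l_A(A)<\eta$, we can choose $b_i\in A$ successively with $d(b_{i-1}-b_i,D)<\eta$. Then $a_i=-b_i$ is a forbidden sequence. This proves the bound for $\sigma_Y$, and (2) gives the bound for $\gamma^l$.

Suppose that $\gamma^u<\eta$ on $M$. Choose $x_0,\dots,x_{N+1}$ with $\rho^u_{F(x_{i-1})}(F(x_i))<\eta$. Starting from any $a_0\in F(x_{N+1})$, choose successively $a_i\in F(x_{N+1-i})$ with $d(a_i-a_{i-1},D)<\eta$. This is again a forbidden sequence. □

**Theorem 3.3.** *The following statements are equivalent:*

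(i) *$Y$ is reflexive.*

(ii) *$\rho^l_A(A)>0$ for every $D\in\mathcal D_0$ and every nonempty bounded $A\subseteq Y$.*

(iii) *For every $D\in\mathcal D_0$, every bounded (SOP) has a point $\bar x$ with $\gamma^l(\bar x)>0$.*

(iv) *For every $D\in\mathcal D_0$, every bounded (SOP) has an $l$-minimal or a weak $l$-minimal solution.*

*Proof.* (i)⇒(ii). Assume $\delta(D)=1$. If $\rho^l_A(A)=0$, choose $b_i\in A$ with $d(b_{i-1}-b_i,D)<2^{-i}$. Applied to $(-b_i)$, Lemma 2.3 yields a bounded infinite James sequence. This contradicts Lemma 3.1(i).

(ii)⇒(iii) follows from (2), and (iii)⇒(iv) is clear.

(iv)⇒(i). Suppose that $Y$ is not reflexive, and write $Y=Y_0\oplus\mathbb Re$ with $Y_0$ a closed hyperplane. Take a system (3) in $Y_0$ and extend each $f_k$ by $f_k(e)=1$. The family $\Phi=\{f_k\}$ is bounded. Put $D:=D_\Phi$ and
$$a_n:=-y_n+e/n,\qquad n\ge1. \tag{4}$$
By (3), $y_{n+1}-y_n\in D$, so $a_n-a_{n+1}\in\operatorname{int}D$ by Lemma 2.4. For $F(n):=\{a_n\}$ we thus have $F(n+1)\ll^lF(n)$. On the other hand, $F(n)\le^lF(n+1)$ fails because $D\cap(-D)=\emptyset$. So (iv) fails. □

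In Proposition 3.2, the points for the upper relation were chosen backwards. This produces long finite chains but no infinite one. The next theorem shows that the difference is essential.

**Theorem 3.4.** *The following statements are equivalent:*

(i) *$Y$ is superreflexive.*

(ii) *$\sigma_Y(r)>0$ for every $r>0$.*

(iii) *For every $D\in\mathcal D_0$, every bounded (SOP) has a point $\bar x$ with $\gamma^u(\bar x)>0$.*

(iv) *For every $D\in\mathcal D_0$, every bounded (SOP) has a $u$-minimal or a weak $u$-minimal solution.*

*Proof.* By Lemmas 2.3 and 3.1 and Proposition 3.2, (i) implies (ii) and (iii). Clearly (iii) implies (iv). We assume that $Y$ is not superreflexive and disprove (ii) and (iv).

Write $Y=Y_0\oplus\mathbb Re$ as before. We construct $y^m_i\in2B_{Y_0}$ and $f^m_k\in3B_{Y_0^*}$, for $m\ge1$ and $1\le i,k\le m$, such that
$$f^m_k(y^{m'}_i)=1\ \text{ if }m=m'\text{ and }k\le i,\qquad f^m_k(y^{m'}_i)=0\ \text{ otherwise}. \tag{5}$$
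Suppose that the blocks with index less than $m$ have been chosen, and let $E$ be the span of their vectors. Choose a nonempty finite set $G\subseteq B_{Y_0^*}$ with $\|u\|\le2\max_{g\in G}|g(u)|$ for $u\in E$. Let $Y_m\subseteq Y_0$ be the common kernel of $G$ and of the functionals in the earlier blocks. For $u\in E$ and $z\in Y_m$, we have $\|u\|\le2\|u+z\|$, and hence $\|z\|\le3\|u+z\|$.

Since $Y_m$ is not superreflexive, it contains a system (3) of size $m$. Extend its functionals to $E\oplus Y_m$ by zero on $E$, which gives norms at most $3$. Then extend them to $Y_0$ by the Hahn–Banach theorem. This completes the induction.

Now set $f^m_k(e)=1$, $\Phi:=\{f^m_k\}$ and $D:=D_\Phi$. By (5), $y^m_{i+1}-y^m_i\in D$ for $1\le i<m$. Define the bounded map
$$F(n):=\{-y^m_n+e/n:\ m\ge n\},\qquad n\ge1.$$
For $m\ge n+1$, Lemma 2.4 gives
$$(-y^m_n+e/n)-(-y^m_{n+1}+e/(n+1))\in\operatorname{int}D,$$
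so $F(n+1)\ll^uF(n)$. Let $v\in F(n)$ and $w\in F(n+1)$. A functional from a block different from those of $v$ and $w$ takes the value $\frac1{n+1}-\frac1n<0$ at $w-v$. Hence $w-v\notin D$, and $F(n)\le^uF(n+1)$ fails. Thus (iv) fails.

Finally, for $m\ge2$, put $b_i:=y^m_i-\frac{i-1}{m-1}(y^m_m-y^m_1)$ and $A_m:=\{b_1,\dots,b_m\}\subseteq6B_Y$. We have $b_1=b_m$ and $d(b_i-b_{i-1},D)\le4/(m-1)$ for $2\le i\le m$. So $\rho^l_{A_m}(A_m)\le4/(m-1)$. Rescaling gives $\sigma_Y(6/\delta(D))=0$, and (ii) fails. □

**Remark 3.5.** The space $(\bigoplus_n\ell_\infty^n)_{\ell_2}$ is reflexive but not superreflexive. In it, every bounded problem with $D\in\mathcal D_0$ has an $l$-minimal solution, while some have no $u$-minimal solution.

The assumption $D+D(0)=D$ cannot be dropped in any infinite-dimensional space.

**Proposition 3.6.** *If $\dim Y=\infty$, there are $D\in\mathcal D$ with $0\notin D$ and a bounded sequence $(z_n)$ with $z_n-z_{n+1}\in D$ for all $n$. Consequently, $\rho^l_A(A)=0$ for $A=\{z_n:n\ge1\}$, and $F(n)=\{z_n\}$ has no $l$-minimal or $u$-minimal solution.*

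*Proof.* Take a normalized basic sequence $(z_n)$ and a bounded biorthogonal sequence $(g_n)$ in $Y^*$. Let
$$D_n:=\{y:\ g_j(y)=0\text{ for }j<n,\ g_n(y)\ge1\},\qquad D:=\bigcup_nD_n.$$
The sets $D_n$ are closed and coradiant, and their mutual distances are at least $1/\sup_n\|g_n\|$. So $D$ is closed and coradiant. Moreover, $D_1$ is solid, $0\notin D$, and $D_n+D_m\subseteq D_{\min(n,m)}$. Hence $D\in\mathcal D$. Finally, $z_n-z_{n+1}\in D_n$. □

## 4. Scalarization of bounded set optimization using coradiant sets

We now estimate $\sigma_Y$ and $N_Y$, starting in finite dimensions.

**Proposition 4.1.** *If $\dim Y=n$, then $N_Y(r)\le2nr$, $\sigma_Y(r)\ge1/n$ and $\lim_{r\to\infty}\sigma_Y(r)=1/n$.*

*Proof.* Let $D\in\mathcal D_0$ with $\delta(D)\ge1$, and let $P$ be the convex hull of finitely many points of $D$. By (1), $0\notin P$, so a point of least norm in $P$ lies on its boundary. By Carathéodory's theorem in a supporting hyperplane, that point is a convex combination of at most $n$ points of $D$. One weight is at least $1/n$, so its norm is at least $1/n$ by (1).

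Thus $d(0,\operatorname{conv}D)\ge1/n$, and some $f\in B_{Y^*}$ satisfies $f\ge1/n$ on $D$. This gives $N_Y(r)\le2nr$. It also gives $d(b,A+D)\ge\inf_Af+1/n-f(b)$ for bounded $A$ and $b\in A$, whence $\sigma_Y(r)\ge1/n$.

Conversely, fix a unit vector $e$ and $\varepsilon>0$. Perturbing a norming functional of $e$, we find a basis $\Phi=\{f_1,\dots,f_n\}$ of $Y^*$ with $f_k(e)=1$ and $\|f_k\|\le1+\varepsilon$. The dual basis $d_1,\dots,d_n$ lies in $D_\Phi$ and has sum $e$. Put $a_k:=d_1+\dots+d_k-ke/n$, so that $a_0=a_n=0$. Then $A=\{a_1,\dots,a_n\}$ satisfies $\rho^l_A(A)\le1/n$ for $D_\Phi$. Rescaling gives $\sigma_Y(r)\le(1+\varepsilon)/n$ for large $r$. □

Let $Z\ne\{0\}$ be a real Banach space, $1<p<\infty$ and $q=p/(p-1)$. Give the circle $\mathbb T$ its normalized measure. For a $Z$-valued trigonometric polynomial $\varphi=\sum_{j\ge0}\varphi_j$, with $\varphi_j(\theta)=a_j\cos j\theta+b_j\sin j\theta$, its Hilbert transform is
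$$\tilde\varphi=\sum_{j\ge1}\tilde\varphi_j,\qquad\tilde\varphi_j(\theta)=a_j\sin j\theta-b_j\cos j\theta.$$
Let $h_p(Z)\in[1,\infty]$ be the supremum of $\|\tilde\varphi\|_p$ over such $\varphi$ with $\|\varphi\|_p=1$. We use the following facts.

- $h_p(Z)<\infty$ iff $Z$ is a UMD space (Burkholder [18], Bourgain [19]).
- $h_p(\mathbb R)=\cot\frac{\pi}{2\max(p,q)}$ (Pichorides [20]).
- $h_2(Z)=1$ for a Hilbert space $Z$, by Parseval's identity.
- $h_p(L_p([0,1];Z))=h_p(Z)$, by Fubini's theorem.

**Proposition 4.2.** *For every $Y$, every $1<p<\infty$ and every $r>0$, we have $J_Y(r)\le\pi\exp(\pi h_p(Y)r)$.*

*Proof.* We may assume $h_p(Y)<\infty$. Let $y_0,\dots,y_N$ be a James sequence in $rB_Y$, with $N\ge1$ and functionals $f_k$. Put $d_i:=y_i-y_{i-1}$ and $\theta_i:=\pi(N-i+\frac12)/N$ for $1\le i\le N$. The function
$$u:=y_0+\sum_{i=1}^Nd_i\mathbf 1_{[-\theta_i,\theta_i]}$$
on $[-\pi,\pi]$ takes only the values $y_j$, so $\|u\|_p\le r$. By the formula for the conjugate function of an arc, $\pi\tilde u(\theta)=\sum_it_i(\theta)d_i$, where
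$$t_i(\theta)=\log\left|\frac{\sin\frac{\theta+\theta_i}2}{\sin\frac{\theta-\theta_i}2}\right|=\log\left|\frac{\tan\frac\theta2+\tan\frac{\theta_i}2}{\tan\frac\theta2-\tan\frac{\theta_i}2}\right|.$$

Fix $\theta\in(0,\pi)$ different from all $\theta_i$. The second expression shows that the numbers $t_i=t_i(\theta)$ are positive and unimodal in $i$. Let $t_k$ be the largest. For $0<s<t_k$, the set $\{i:t_i>s\}$ is an interval of integers containing $k$. The sum of the $d_i$ over this set is therefore $y_j-y_{j'}$ for some $j'<k\le j$. Hence
$$\pi\|\tilde u(\theta)\|\ge f_k\Big(\sum_it_id_i\Big)=\int_0^{t_k}f_k\Big(\sum_{t_i>s}d_i\Big)\,ds\ge\max_it_i.$$

Some $i$ satisfies $|\theta-\theta_i|\le\pi/(2N)$, and $\sin\frac{\theta+\theta_i}2\ge\frac12\sin\theta$ by concavity. Thus $\max_it_i\ge\log(2N\sin\theta/\pi)$. The function $\tilde u$ is odd and $\int_0^\pi\log(2\sin\theta)\,d\theta=0$. Averaging gives
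$$\log(N/\pi)\le\pi\|\tilde u\|_1\le\pi\|\tilde u\|_p\le\pi h_p(Y)r.\qquad\square$$

For the converse, we turn an arbitrary test function for the Hilbert transform into a coradiant set and a chain. The idea is to translate the function at many different speeds at once.

**Lemma 4.3.** *Let $Y=L_p([0,1];Z)$. Let $\varphi$ be a $Z$-valued trigonometric polynomial with $\|\varphi\|_p=1$ and $\beta:=\|\tilde\varphi\|_p>0$. For an integer $N\ge1$, put*
$$L:=\max\Big\{1,\sum_{j\ge1}j\|\tilde\varphi_j\|_p\Big\},\qquad r_N:=\frac{\log(LN)+3}{\pi\beta}.$$
*Then $N_Y(r_N)\ge N$ and $\sigma_Y(r_N)\le r_N/N$.*

*Proof.* **Step 1: a representation of the sign function.** Let $E:=L_p(\mathbb T;Z)$, and let $\tau_tv:=v(\cdot-t)$, a strongly continuous group of isometries of $E$. Choose $\psi\in E^*$ with $\|\psi\|=1$ and $\psi(\tilde\varphi)=\beta$. Since $\tau_t\varphi_j=(\cos jt)\varphi_j+(\sin jt)\tilde\varphi_j$ for $j\ge1$, we have
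$$c(t):=\tfrac12\psi(\tau_t\varphi-\tau_{-t}\varphi)=\sum_{j\ge1}c_j\sin jt,\qquad c_j:=\psi(\tilde\varphi_j).$$
Here $\sum_jc_j=\beta$ and $|c'|\le\sum_jj|c_j|\le L$.

Let $w(\lambda):=\big(\frac{\sin(\lambda/4)}{\lambda/4}\big)^2$. This is the average of $\cos s\lambda$ with respect to the triangular probability density on $|s|<\frac12$. For $|s|<\frac12\le|a|$, Dirichlet's integral gives
$$\int_0^T\sin(a\lambda)\cos(s\lambda)\,\frac{d\lambda}\lambda\to\frac\pi2\operatorname{sgn}a\qquad(T\to\infty),$$
and these integrals are uniformly bounded. Averaging over $s$ and summing over $j$, we obtain
$$\int_0^\infty c(\lambda t)w(\lambda)\frac{d\lambda}\lambda=\frac{\pi\beta}2\operatorname{sgn}t\qquad(|t|\ge\tfrac12). \tag{6}$$

**Step 2: vectors and functionals.** Put $\varepsilon:=1/(LN)$, and let $\nu$ be the measure $w(\lambda)\,d\lambda/(2|\lambda|)$ on $\{|\lambda|\ge\varepsilon\}$. Since $w\le\min\{1,16/\lambda^2\}$, its total mass $\omega$ satisfies
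$$\omega\le\log(4/\varepsilon)+\tfrac12\le\log(LN)+2. \tag{7}$$
The space $L_p(\nu;E)$ is isometric to $L_p([0,\frac12];Z)$. So we may regard $V:=L_p(\nu;E)\oplus_p\mathbb R$ as a subspace of $Y$. For $i,k\in\mathbb Z$, define
$$v_i:=(\lambda\mapsto\tau_{i\lambda}\varphi,\ 0),\qquad e:=(0,1),$$
$$g_k(v,s):=s+\int\operatorname{sgn}(\lambda)\,\psi\big(\tau_{(1/2-k)\lambda}v(\lambda)\big)\,d\nu(\lambda).$$
Then $\|v_i\|=\omega^{1/p}$ and $g_k(e)=1$. By Hölder's inequality, $\|g_k\|\le(\omega+1)^{1/q}$. Extend each $g_k$ to $Y$ with the same norm.

With $t=i-k+\frac12$, identity (6) gives
$$g_k(v_i)=\int_\varepsilon^\infty c(\lambda t)w(\lambda)\frac{d\lambda}\lambda=\frac{\pi\beta}2\operatorname{sgn}t-R(t),\qquad R(t):=\int_0^\varepsilon c(\lambda t)w(\lambda)\frac{d\lambda}\lambda. \tag{8}$$
We have $|R'|\le L\varepsilon=1/N$. Therefore, for all $i,k\in\mathbb Z$,
$$g_k(v_i-v_{i-1}+e/N)\ge\begin{cases}\pi\beta,&k=i,\\0,&k\ne i.\end{cases} \tag{9}$$

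**Step 3: the coradiant set.** Let $\Phi:=\{g_k:k\in\mathbb Z\}$, and put
$$D:=(\omega+1)^{1/q}D_\Phi,\qquad\kappa:=\frac{(\omega+1)^{1/q}}{\pi\beta}.$$
By Lemma 2.4, $D\in\mathcal D_0$ and $\delta(D)\ge1$. By (9),
$$\kappa(v_i-v_{i-1}+e/N)\in D\qquad(i\in\mathbb Z). \tag{10}$$
Hence the points $\kappa(v_i+ie/N)$, $0\le i\le N$, form a $D$-chain. By (7), their norms are at most
$$\kappa(\omega+1)^{1/p}=\frac{\omega+1}{\pi\beta}\le r_N.$$
This proves $N_Y(r_N)\ge N$. The set $A:=\{\kappa v_i:i\in\mathbb Z\}$ also lies in $r_NB_Y$, and (10) gives $\rho^l_A(A)\le\kappa/N\le r_N/N$. □

**Theorem 4.4.** *Let $Z\ne\{0\}$ be a real Banach space, $1<p<\infty$ and $Y=L_p([0,1];Z)$. Then, with the value $+\infty$ allowed,*
$$\lim_{r\to\infty}\frac1r\log\frac1{\sigma_Y(r)}=\lim_{r\to\infty}\frac{\log N_Y(r)}r=\lim_{r\to\infty}\frac{\log J_Y(r)}r=\pi h_p(Z).$$
*In particular, $Z$ is a UMD space iff there is $C$ such that $\sigma_Y(r)\ge e^{-Cr}$ for all large $r$, and iff there is $C$ such that $J_Y(r)\le e^{Cr}$ for all large $r$.*

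*Proof.* We have $h_p(Y)=h_p(Z)$, $N_Y\le J_Y$ and $1/\sigma_Y(r)\le1+N_Y(r+1)$. By Proposition 4.2, all three upper limits are at most $\pi h_p(Z)$.

Take $\varphi,\beta,L$ as in Lemma 4.3. For large $r$, the integer $N:=\lfloor L^{-1}e^{\pi\beta r-3}\rfloor$ is positive and satisfies $r_N\le r$. Hence $J_Y(r)\ge N_Y(r)\ge N$ and $\sigma_Y(r)\le r/N$. So all three lower limits are at least $\pi\beta$. Taking the supremum over $\varphi$ completes the proof. □

**Corollary 4.5.** (i) *For $Y=L_p[0,1]$ with $1<p<\infty$, the limits in Theorem 4.4 equal $\pi\cot\frac\pi{2\max(p,q)}$.*

(ii) *If $Y$ is an infinite-dimensional Hilbert space, then $\lfloor e^{\pi r-3}\rfloor\le N_Y(r)\le\pi e^{\pi r}$ for all $r>0$.*

(iii) *If $\dim Y=\infty$, then $\liminf_{r\to\infty}r^{-1}\log N_Y(r)\ge\pi$.*

*Proof.* Part (i) follows from Pichorides' formula. The upper bound in (ii) follows from Proposition 4.2.

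For the lower bounds, apply Lemma 4.3 with $Z=\mathbb R$, $p=2$ and $\varphi=\sqrt2\cos$, so that $\beta=L=1$. The chain involves only the Euclidean space spanned by $v_0,\dots,v_N,e$ and the restrictions of the $g_k$ to it. This space embeds isometrically in the setting of (ii). In the setting of (iii), it embeds with distortion $1+\eta$ for every $\eta>0$, by Dvoretzky's theorem. Extend the functionals by the Hahn–Banach theorem and repeat Step 3. We get a chain of length $N$ in $r_NB_Y$ in the first case, and in $(1+\eta)r_NB_Y$ in the second. □

The factorization constant $S_n(Y)$ of [12] is the infimum of $\max_i\|y_i\|\cdot\max_k\|f_k\|$ over all systems satisfying (3) for $1\le i,k\le n$.

**Corollary 4.6.** *For $Y$ as in Theorem 4.4, $\lim_{n\to\infty}S_n(Y)/\log n=1/(\pi h_p(Z))$, where $1/\infty=0$.*

*Proof.* Normalize a system (3) so that $\max_k\|f_k\|=1$, and add $y_0=0$. The result is a James sequence of length $n$. Proposition 4.2 gives $S_n(Y)\ge\log(n/\pi)/(\pi h_p(Z))$.

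For the upper bound, use the construction of Lemma 4.3 with $N=n$. Let $Q$ be the compact convex hull of the $n\times n$ matrices $(a_ib_k)$ with $|a_i|,|b_k|\le1$. With $k'=k-\frac12$, we have
$$\sin(j\lambda(i-k'))=\sin(j\lambda i)\cos(j\lambda k')-\cos(j\lambda i)\sin(j\lambda k').$$
For $\lambda>0$ this matrix lies in $2j\lambda nQ$. By (8), the matrix $(R(i-k'))$ therefore lies in $2n\varepsilon LQ=2Q$. Using (8) again, we can write
$$\pi\beta\,\mathbf 1_{k\le i}=g_k(v_i)+\sum_s\mu_sa^s_ib^s_k\qquad(1\le i,k\le n).$$
Here the sum is finite, $|a^s_i|,|b^s_k|\le1$, $\mu_s\ge0$ and $\sum_s\mu_s\le C:=2+\pi\beta/2$.

Regard $v_i$ and $g_k$ as vectors in, and functionals on, $L_p(\nu;E)$. Append the coordinates $(\mu_s^{1/p}a^s_i)_s$ to $v_i$ and $(\mu_s^{1/q}b^s_k)_s$ to $g_k$. In $L_p(\nu;E)\oplus_p\ell_p$, which embeds isometrically in $Y$, the resulting norms are at most $(\omega+C)^{1/p}$ and $(\omega+C)^{1/q}$. Thus $S_n(Y)\le(\log(Ln)+2+C)/(\pi\beta)$. Let $n\to\infty$, and then take the supremum over $\varphi$. □

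**Remark 4.7.** The characterization of UMD in Theorem 4.4 uses sequences in $L_p([0,1];Z)$. By Proposition 4.2, the UMD property also implies an exponential bound for $J_Z$. We do not know whether a bound for $J_Z$ alone is sufficient.

## 5. Well-posedness of bounded set optimization using coradiant sets

Regard $F$ as empty outside $M$. Following [7], a sequence $(x_n)$ in $M$ is *LP-minimizing* at an $l$-minimal solution $\bar x$ if $F(x_n)\le^lF(\bar x)+d_n$ for some $d_n\in D(0)\setminus\{0\}$ with $d_n\to0$. The problem is *LP well-posed* at $\bar x$ if all such sequences converge to $\bar x$.

**Theorem 5.1.** *Let $Y$ be reflexive, and let $D\in\mathcal D$ satisfy $D+D(0)=D$. If (H) holds at a point $\bar x\in M$ with $F(\bar x)$ bounded, then $D$ is a convex cone.*

*Proof.* By Theorem 3.3, $D\notin\mathcal D_0$. Hence $0\in D$, and $D=D(0)$ is a convex cone. □

So in reflexive spaces, the three characterizations in [7] go beyond the cone case only at unbounded values. For bounded problems with $D\in\mathcal D_0$, the failure of (H) has a useful counterpart: some solution survives all small perturbations. We quantify this in UMD spaces, writing $d_H$ for the Hausdorff distance.

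**Proposition 5.2.** *Suppose that $h:=h_p(Y)<\infty$, $D\in\mathcal D_0$, $\delta(D)\ge1$ and $F(M)\subseteq rB_Y$. Let $*\in\{l,u\}$ and*
$$0<2\eta<\big(1+\pi e^{\pi h(r+1)}\big)^{-1}.$$
*Then some $\bar x\in M$ is a strict $*$-minimal solution for every nonempty-valued $G:M\rightrightarrows Y$ with $\sup_{x\in M}d_H(F(x),G(x))\le\eta$. For $Y=L_p([0,1];Z)$, the exponential rate $\pi h$ cannot be lowered.*

*Proof.* By Propositions 3.2 and 4.2, some $\bar x$ has $\gamma^*(\bar x)>2\eta$. The value $\rho^*_B(A)$ is $1$-Lipschitz in each of $A$ and $B$ with respect to $d_H$. So $\gamma^*(\bar x)$ remains positive when $F$ is replaced by $G$.

For sharpness, take $M=\mathbb Z$ and $F(i)=\{\kappa v_i\}$ from Lemma 4.3. By (10), translating $F(i-1)$ by $-\kappa e/N$ destroys the minimality of $i$ for both relations. This perturbation has size at most $r_N/N=Lr_Ne^{3-\pi\beta r_N}$, and $\beta$ can be arbitrarily close to $h$. □

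The last example shows that Theorem 5.1 fails in every nonreflexive space, even for a well-posed problem.

**Example 5.3.** Let $Y$ be nonreflexive. Take $D$, $e$, $f_k$ and $a_n$ from the proof of Theorem 3.3, and put $c:=\sup_k\|f_k\|$. Define
$$A:=\{a_n:n\ge1\},\qquad M:=[0,1],\qquad F(x):=A+xe.$$
The problem is bounded and $D\in\mathcal D_0$. Since $A\subseteq A+D$, condition (H) holds at $\bar x=0$.

For $d\in D$ and $k>\max(m,n)$, (3) and (4) give
$$f_k(a_m+xe+d-a_n)\ge x-1/n.$$
Hence $\rho^l_A(F(x))\ge x/c$, and $0$ is a strict $l$-minimal solution. The constant sequence $x_n=0$ is LP-minimizing, with $d_n=e/n$. Every LP-minimizing sequence satisfies
$$x_n/c\le\rho^l_A(F(x_n))\le\|d_n\|\to0.$$
Thus (SOP) is LP well-posed at $0$.
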